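\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\hz}{\hat{\mathbf{z}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\dd}{\mathfrak{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\rank}{rank}

\title{An Exact Design Criterion for Identifiable\\ Factorized Causal Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Perturbation screens look for responses that are specific to a treatment and a biological context together. Only some treatment--context pairs can be measured, and it matters which ones are chosen. Mao et al.\ (2024) proved that the interaction block $\z_{tx}$ of their Factorized Causal Representation (FCR) model is identifiable from $2n_{tx}$ quadruples of crossed experiments sharing a control. We replace this requirement by a necessary and sufficient one. View the design as a connected bipartite graph on the treatments $\T$ and contexts $\X$, with $\beta$ independent cycles. For generic priors and arbitrary smooth invertible mixing, $\z_{tx}$ is component-wise identifiable if and only if
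\[
n_{tx}\le \beta+(|\X|-1-n_x)_++(|\T|-1-n_t)_+ ,
\]
where $n_x$ and $n_t$ are the dimensions of the context and treatment blocks. Half as many cycles therefore always suffice, and interactions can be identifiable with no crossed experiment at all. We also give the exact conditions for the other two blocks, an explicit rank condition strictly weaker than the original one, and an exact criterion for every finite design with any number of factors.
\end{abstract}

\section{Introduction}
Single-cell screens expose several cell lines to many compounds and record the resulting expression profiles \citep{srivatsan}. A central aim is to separate what is due to the cell line, what is due to the compound, and what appears only in their combination.

The FCR model of \citet{mao} assigns a latent block to each of these sources: $\z_x$, $\z_t$ and $\z_{tx}$. Its main theorem recovers the coordinates of $\z_{tx}$ from a control $(t_0,x_0)$ and $2n_{tx}$ experiments $(t_i,x_i)$, each accompanied by $(t_i,x_0)$ and $(t_0,x_i)$. The attraction of this result is that $\z_x$ and $\z_t$ may be far too large to be identified themselves.

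The result leaves the design question open. It does not say whether the factor two, the common control or the crossed experiments are needed. Nor does general non-linear Independent Component Analysis (ICA) settle the matter, since its conditions ask for enough environments to resolve every coordinate that changes. Here we want one block in the presence of others that change and remain unresolved, and the answer depends on the arrangement of the experiments as well as their number.

We answer the question for all finite designs and all block dimensions. We first give the exact threshold for $\z_{tx}$, followed by versions for individual priors and for the Gaussian priors used in FCR. We then determine when $\z_x$ and $\z_t$ are identifiable. The thresholds follow from one principle, valid for any number of factors: the unidentifiable blocks form the smallest set whose dimension most exceeds the number of contrasts available to it.

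\section{Related Work}
\paragraph{Latent Blocks Driven by Two Factors}
The closest results are those of \citet{mao} and \citet{li2023}. The latter identify, as a subspace, the variables that depend on both a domain and a label. In our notation they need a rank condition on all three blocks, hence at least $n_x+n_{tx}+n_t+1$ environments. \citet{kong} identify $n_s$ changing components from $2n_s+1$ domains when the remaining variables do not change. These conditions are all sufficient conditions.

\paragraph{Identifiable Non-linear ICA}
Component-wise guarantees from auxiliary variables go back to \citet{hyv2019} and \citet{khemakhem}, and \citet{setlur} treat independent subspaces. \citet{yi} organize many such results around log-density ratios, which are also our starting point. Fewer environments suffice when the mixing is sparse \citep{li2025}, triangular \citep{ml2026} or linear \citep{lee}. We make no such restriction.

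\paragraph{Techniques}
Our first-order block argument is that of \citet{li2023} and \citet{wendong}, carried out in a quotient space. Diagonalizing two Hessians at a critical point appears in \citet{montagna}. Measure-preserving counterexamples are due to \citet{hyv1999}, and \citet{buchholz} generate them by flows; one of our flows is that of \citet{nambu}. We also use the transversal theorem of \citet{rado}, Abel's elimination method for functional equations \citep[see][]{pereira}, and a category argument modelled on \citet{prv}.

\section{Preliminaries}
Let $\X$ and $\T$ be finite sets of \textit{contexts} and \textit{treatments}, each with at least two elements. A \textit{design} is a set $\E\subseteq\T\times\X$ of environments. We regard it as the edge set of a bipartite graph on $\T\sqcup\X$, assumed connected until Section~\ref{sec:many}. The number of independent cycles is $\beta=|\E|-|\X|-|\T|+1$.

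\subsection{Generative Model}
The latent vector $\z=[\z_x,\z_{tx},\z_t]\in\R^n$ has blocks of positive dimensions $n_x,n_{tx},n_t$. In environment $e=(t,x)$ its density is
\begin{equation}\label{eq:model}
p_e(\z)=p(\z_x\mid x)\,p(\z_t\mid t)\prod_{i=1}^{n_{tx}}p_i(z_{tx,i}\mid t,x).
\end{equation}
The densities on the right are positive and smooth ($C^\infty$), and together they form the \textit{prior}. Unlike \citet{mao}, we allow dependence inside $\z_x$ and inside $\z_t$. We observe the law of $\mathbf y=g(\z)$ in each environment, where $g$ is a diffeomorphism from $\R^n$ onto a manifold $\mathcal Y$.

\subsection{Model Identifiability}
A second model $(\hat p,\hat g)$ on $\mathcal Y$ is \textit{equivalent} to $(p,g)$ if it gives the same law of $\mathbf y$ for all $e\in\E$. Its latent vector is $\hz=h(\z)$, where $h=\hat g^{-1}\circ g$. Unless stated otherwise it has the same block dimensions. Its prior is never required to be generic or Gaussian.

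\begin{definition}[\textit{Identifiability}]
A block is \textit{block-wise identifiable} if, in every equivalent model, the corresponding estimated block is its image under a diffeomorphism. It is \textit{component-wise identifiable} if this diffeomorphism always acts coordinate by coordinate, up to a permutation.
\end{definition}

\begin{definition}[\textit{Generic Priors}]
Give the priors the topology in which log-densities converge, with all derivatives, uniformly on compact sets. A property holds for \textit{generic} priors if it holds on a countable intersection of open dense sets.
\end{definition}

The condition $\int e^q=1$ defines a $G_\delta$ subset of $C^\infty$. The priors therefore form a Baire space, and a property and its negation cannot both be generic. By a \textit{Gaussian prior} we mean one with independent normal coordinates; ``almost every'' refers to Lebesgue measure on their means and variances.

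\section{Identifiability Results}
We begin with the interaction block (Section~\ref{sec:tx}), continue with the context and treatment blocks (Section~\ref{sec:xt}), and end with the general criterion (Section~\ref{sec:many}). All proofs are in Appendix~\ref{app}.

\subsection{Component-wise identifiability of $\z_{tx}$}\label{sec:tx}
With $a_+=\max(a,0)$, define the \textit{capacity} of the design as
\[
\kappa=\beta+(|\X|-1-n_x)_++(|\T|-1-n_t)_+ .
\]

\begin{theorem}\label{thm:main}
If $n_{tx}\le\kappa$, then $\z_{tx}$ is component-wise identifiable for generic priors. If $n_{tx}>\kappa$, then on an open dense set of priors it is not even block-wise identifiable.

In the first case the dimensions need not be known. For generic priors, in every equivalent model of the form \eqref{eq:model} with any block dimensions, each coordinate of $\z_{tx}$ is the image of one coordinate of $\hz_{tx}$ under a diffeomorphism. In particular, $n_{tx}$ is the least interaction dimension that fits the data.
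\end{theorem}

Each cycle pays for one interaction coordinate. So does each context contrast not used up by $\z_x$, and each treatment contrast not used up by $\z_t$.

The next result needs no genericity and holds for all $\z_x$ and $\z_t$. Let $q_i(\cdot,e)=\log p_i(\cdot\mid e)$ and $\mathbf s(\z_{tx},e)=(q_i'(z_{tx,i},e))_{i\le n_{tx}}$. Consider two conditions at a point $\z_{tx}$.
\begin{enumerate}[label=(\alph*)]
\item The alternating sums $\sum_k(-1)^k\mathbf s(\z_{tx},e_k)$, taken over all cycles $(e_1,\dots,e_{2m})$ of the design, span $\R^{n_{tx}}$.
\item The linear forms $c_i(\lambda)=\sum_e\lambda_eq_i''(z_{tx,i},e)$ are pairwise linearly independent on
\[
K=\Bigl\{\lambda\in\R^{\E}:\ \textstyle\sum_e\lambda_e=0,\ \sum_e\lambda_e\mathbf s(\z_{tx},e)=0\Bigr\}.
\]
\end{enumerate}

\begin{theorem}\label{thm:rank}
Fix the prior of $\z_{tx}$.
\begin{enumerate}[label=(\roman*)]
\item The block $\z_{tx}$ is block-wise identifiable for all dimensions and priors of $\z_x,\z_t$ if and only if (a) holds on a dense set.
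\item If (a) and (b) hold on a dense set, then $\z_{tx}$ is component-wise identifiable.
\item The hypothesis of \citet[Theorem 4.4]{mao} implies (a) and (b). Moreover, if $\beta\ge n_{tx}$, both hold on a dense set for almost every Gaussian prior.
\end{enumerate}
\end{theorem}

The earlier hypothesis asks for $2n_{tx}$ four-cycles whose alternating sums of $(q_i',q_i'')_{i\le n_{tx}}$ are linearly independent. This forces $\beta\ge2n_{tx}$, so Theorem~\ref{thm:rank} is strictly stronger. The saving comes from using cycles only to isolate the block. After that we can integrate out $\z_x$ and $\z_t$, and every contrast between environments helps to separate the coordinates.

The capacity also governs Gaussian priors.

\begin{theorem}\label{thm:gauss}
For almost every Gaussian prior, $\z_{tx}$ is component-wise identifiable if $n_{tx}\le\kappa-2$, and is not block-wise identifiable if $n_{tx}\ge\kappa+2$. When $n_x\ge|\X|\ge3$ or $n_t\ge|\T|\ge3$, these conclusions hold for $n_{tx}\le\kappa$ and $n_{tx}>\kappa$, respectively.
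\end{theorem}

\subsection{Block-wise identifiability of $\z_x$ and $\z_t$}\label{sec:xt}
\begin{theorem}\label{thm:block}
If $n_{tx}\le\kappa$ and $n_x\le|\X|-1$, then $\z_x$ is block-wise identifiable for generic priors. Otherwise it fails to be so on an open dense set of priors. The same holds for $\z_t$, with $n_t\le|\T|-1$ as the second condition.
\end{theorem}

\citet[Theorem 4.5]{mao} place no bound on $n_x$. They assume instead that every set of positive probability, other than cylinders over $\z_x$ or $\z_t$, changes probability between environments. There is no conflict, because that assumption cannot hold when $\X$ is finite. The range of a non-atomic finite-dimensional vector measure is convex \citep{lyapunov}, so some set $A$ has $\mathbb P(\z_x\in A\mid x)=1/2$ for every $x$. For a half-space $B$, the event that exactly one of $\z_x\in A$ and $\z_t\in B$ occurs then has probability $1/2$ in all environments.

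\subsection{Identifiability with any number of factors}\label{sec:many}
Now let $\E$ be any finite set, and let $\z=[\z_1,\dots,\z_m]\in\R^n$ have $m\ge2$ blocks of dimensions $d_j\ge1$. Block $j$ responds to a \textit{factor}, a surjection $\pi_j$ from $\E$ onto a set of at least two levels:
\[
\log p_e(\z)=\sum_{j=1}^m q_{j,\pi_j(e)}(\z_j).
\]
Here each $q_{j,l}$ is a smooth log-density. A factor can be a dose, a donor, a pair of drugs or any other function of the environment. Fix $e_0\in\E$. Let $V=\{f\in\R^\E:f(e_0)=0\}$, and let $V_j\subseteq V$ consist of the functions of $\pi_j$. For a set $S$ of blocks, put
\[
V_S=\sum_{j\in S}V_j,\qquad \delta(S)=\sum_{j\in S}d_j-\dim V_S,\qquad \delta^*=\max_S\delta(S).
\]
Since $\delta(S\cup S')+\delta(S\cap S')\ge\delta(S)+\delta(S')$, there is a smallest maximizer $S^*$, possibly empty.

We use an explicit form of genericity. Set $N_1=|\E|(n+1)$, $N_2=|\E|\binom{n+N_1+1}{n}$ and $M=N_1+N_2+1$.

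\begin{definition}[\textit{Free Priors}]
A point $\z$ is \textit{free} if the numbers $\partial^\alpha q_{j,l}(\z_j)$, for all $j$, $l$ and $1\le|\alpha|\le M$, are algebraically independent over $\Q$. A prior is \textit{free} if its free points are dense.
\end{definition}

Generic priors are free. Indeed, a small local perturbation moves these derivatives in any direction, so each of the countably many polynomial relations at a rational point fails on an open dense set. Likewise, among priors with polynomial log-densities of a fixed even degree at least $M$ and negative definite leading forms, almost every one is free.

\begin{theorem}\label{thm:general}
The generically identifiable blocks are exactly those outside $S^*$. More precisely:
\begin{enumerate}[label=(\roman*)]
\item Let $j\notin S^*$ and let the prior be free. In every equivalent model, $\z_j$ is the image under a diffeomorphism of one block $\hz_k$, and $\pi_k$ induces the same partition of $\E$ as $\pi_j$.
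\item Let $j\notin S^*$. For generic priors, whenever $h$ is a diffeomorphism of $\R^n$ and the coordinates of $h(\z)$ split into groups that are independent in each environment, $\z_j$ is a function of one group.
\item Let $j\in S^*$. For an open dense set of priors, some compactly supported diffeomorphism $h$ preserves every $p_e$ and moves $\z_j$. If $\delta^*\ge2$, such an $h$ exists for every free prior and almost every Gaussian prior.
\end{enumerate}
\end{theorem}

Part (iii) rules out the identification of any proper set $B$ of blocks containing $j$. The model $(p,g\circ h^{-1})$ is equivalent to $(p,g)$. If $\hz_B$ were a function of $\z_B$, taking the other coordinates large would show that this function is the identity, although $h$ moves $\z_j$. Relabelling does not help, since $h$ is the identity on an open set.

\section{Consequences for Experimental Design}
\paragraph{Smallest designs}
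When $\z_x$ and $\z_t$ are unrestricted, the least number of environments in a connected design that can identify $\z_{tx}$ is
\[
n_{tx}+\lceil2\sqrt{n_{tx}}\,\rceil+1 .
\]
To see this, put $a=|\X|-1$ and $b=|\T|-1$. Then $|\E|=\beta+a+b+1$, and we need $n_{tx}\le\beta\le ab$. For equality, take $a+b=\lceil2\sqrt{n_{tx}}\,\rceil$ with $|a-b|\le1$, and delete edges on cycles of the complete design until $\beta=n_{tx}$. For $n_{tx}=64$ this gives $81$ environments, whereas $\beta\ge2n_{tx}$ takes at least $152$.

\paragraph{Designs without crossing}
Measure the control in every context, and nine further treatments in a single context. This design has no cycle. Yet if $n_t=2$, it generically identifies seven interaction coordinates, however large $n_x$ is.

\paragraph{The sciPlex setting}
\citet{mao} fit $(n_x,n_{tx},n_t)=(32,64,32)$ to five doses and six contexts (three cell lines in two replicates). Here $\kappa\le20$. At these dimensions no block is identifiable for almost every Gaussian prior, so a guarantee would have to come from further restrictions, for example on the decoder.

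\section{Discussion}
We have determined which blocks of a factorized representation a finite design generically identifies. The results concern population distributions and noiseless invertible mixing. Two statements are proved by perturbing the tails of the prior, and we claim them only in the topological sense: the one on unknown dimensions, and non-identifiability when $\delta^*=1$. For Gaussian priors, the values $n_{tx}\in\{\kappa-1,\kappa,\kappa+1\}$ are not settled for every design. Finite-sample guarantees are a natural next step.

\appendix
\section{Proof of Theorems}\label{app}
We prove Theorem~\ref{thm:general} first and then return to two factors. Throughout, $r:\R^n\to V$ is the vector of log-density ratios,
\[
r(\z)=\bigl(\log p_e(\z)-\log p_{e_0}(\z)\bigr)_{e\in\E}=\sum_j\gamma_j(\z_j),\qquad \gamma_j:\R^{d_j}\to V_j .
\]
The Jacobian determinant cancels in ratios, so equivalent models satisfy $r=\hat r\circ h$.

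\subsection{Auxiliary lemmas}
Rado's theorem, in its defect form \citep{rado,perfect}, says the following. For subspaces $W_1,\dots,W_c$ of a vector space, the largest rank of a family of vectors $w_i\in W_i$ is
\begin{equation}\label{eq:rado}
c-\max_{I\subseteq\{1,\dots,c\}}\Bigl(|I|-\dim\textstyle\sum_{i\in I}W_i\Bigr).
\end{equation}
This rank is attained when the $W_i$ have rational bases in which the coordinates of the $w_i$ are algebraically independent, since minors are rational polynomials in those coordinates.

Call a point \textit{regular} if the first derivatives of all the $q_{j,l}$ are algebraically independent there. Free points are regular. For almost every Gaussian prior, the first and pure second derivatives, $(\mu-z)/\sigma^2$ and $-1/\sigma^2$, are jointly algebraically independent at every rational point.

\begin{lemma}\label{lem:rank}
At a regular point: (i) $\dim\ker\J_r=\delta^*$, which is the least possible value; (ii) if $\delta(S)=\delta^*$, the columns of $\J_r$ outside $S$ are independent modulo $V_S$; (iii) if $j\in S^*$, some vector of $\ker\J_r$ is nonzero in block $j$.
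\end{lemma}
\begin{proof}
The columns of block $j$ lie in $V_j$, and the maximum in \eqref{eq:rado} is attained on a union of blocks. This gives (i). For $S'$ disjoint from $S$, the inequality $\delta(S\cup S')\le\delta(S)$ reads $\sum_{j\in S'}d_j\le\dim(V_{S\cup S'}/V_S)$. Applying \eqref{eq:rado} in $V/V_S$ gives (ii). For (iii), the columns outside block $j$ have a kernel of dimension $\max_{S\not\ni j}\delta(S)<\delta^*$.
\end{proof}

\begin{lemma}\label{lem:patch}
Let $h$ be a diffeomorphism of $\R^n$, and split $\hz=h(\z)$ into groups $\hz_k$. (i) If, at each point of a dense set, $\partial\z_j/\partial\hz_k\ne0$ for at most one $k$, then $\z_j$ is a function of one group. (ii) If some true coordinates are a function of equally many estimated coordinates, that function is a diffeomorphism.
\end{lemma}
\begin{proof}
(i) By continuity there is at most one such $k$ at every point, and by invertibility exactly one. It is locally constant, hence constant. (ii) The Jacobian of $h^{-1}$ is block triangular with square diagonal blocks, and so is its inverse. The estimated coordinates in question are thus a smooth function of the true ones, and the two functions are mutually inverse.
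\end{proof}

\begin{lemma}\label{lem:marg}
Let $R$ be the complement of a set $S$ of blocks. Suppose that, on a dense set, the columns of $\J_r$ in $R$ are independent modulo $V_S$. Then in every equivalent model $\hz_R$ is the image of $\z_R$ under a diffeomorphism. In particular, the marginal models of $\z_R$ and $\hz_R$ are equivalent on all of $\E$.
\end{lemma}
\begin{proof}
Modulo $V_S$, the map $r$ is a function $\bar r(\z_R)$ and $\hat r$ is a function of $\hz_R$. Differentiating in $\hz_S$ gives $\J_{\bar r}\,\partial\z_R/\partial\hz_S=0$. Hence $\partial\z_R/\partial\hz_S$ vanishes on a dense set, and so everywhere. Apply Lemma~\ref{lem:patch}(ii).
\end{proof}

\begin{lemma}\label{lem:twist}
Suppose $\J_r$ has constant rank at most $n-2$ near a point, and its kernel at that point contains a vector $v$ that is nonzero in block $j$. Then some compactly supported diffeomorphism preserves every $p_e$ and moves $\z_j$.
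\end{lemma}
\begin{proof}
It suffices to find a compactly supported smooth vector field $\xi$, not identically zero in block $j$, with
\begin{equation}\label{eq:field}
\J_r\,\xi=0,\qquad \dv(p_{e_0}\xi)=0 .
\end{equation}
Then $\dv(p_e\xi)=0$ for all $e$, and we take the flow of $\xi$ for a short time. By the constant rank theorem, there are local coordinates $w$ in which $r$ does not depend on $w_1,w_2$, and $\partial_1=v$ at the given point. Let $f$ be the density of environment $e_0$ in these coordinates. Take $\xi=(\partial_2\psi\,\partial_1-\partial_1\psi\,\partial_2)/f$, where $\psi$ has compact support in the chart and equals $w_2$ near the point.
\end{proof}

\subsection{Rigidity of free priors}
The idea is that a second factorization of a free prior would survive, to first order, any perturbation of one true block. Abel's method shows that it cannot.

\begin{lemma}\label{lem:local}
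Let the prior be free, with $\J_r$ injective on a dense set. Let $h=(h_1,h_2)$ be a diffeomorphism from an open set $\Omega\subseteq\R^n$ onto a product of open sets. Suppose that, for smooth functions $\hat q_{k,e}$,
\begin{equation}\label{eq:cov}
\log p_e=\hat q_{1,e}\circ h_1+\hat q_{2,e}\circ h_2+\log|\det\J_h|\qquad(e\in\E).
\end{equation}
Then, for each block $j$ and each point of $\Omega$, the differentials of the coordinates of $\z_j$ all lie in the row space of $\J_{h_1}$, or all lie in that of $\J_{h_2}$.
\end{lemma}
\begin{proof}
Suppose not. A vector space is not a union of two proper subspaces. So there is a linear form $\ell$ in $\z_j$ whose differential lies in neither row space at some point, and hence on an open set. Shrink $\Omega$ so that this holds throughout and $\J_r$ is injective on $\Omega$.

\paragraph{Step 1 (Eliminating changes of coordinates).}
Let $L=(\J_r^\top\J_r)^{-1}\J_r^\top$. For a family $F=(F_e)_{e\in\E}$ of smooth functions, set
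\[
\eta=L\,(F_e-F_{e_0})_{e},\qquad TF=F_{e_0}-\eta\cdot\nabla\log p_{e_0}-\dv\eta .
\]
Then $TF=\sum_eT_eF_e$ for linear differential operators $T_e$ of order at most one. If $F_e=\varphi$ for all $e$, then $TF=\varphi$. If $F_e=\xi\cdot\nabla\log p_e+\dv\xi$ for a vector field $\xi$, then $\eta=\xi$ and $TF=0$.

\paragraph{Step 2 (Eliminating the second factorization).}
Projecting $\nabla\ell$ onto $\ker\J_{h_k}$ and rescaling gives smooth vector fields $X_k$ with $X_kh_k=0$ and $X_k\ell=1$, for $k=1,2$. On a smaller nonempty open set we construct a product $P$ of $N\le N_1+N_2$ operators of the form $X_k+a$, with $a$ smooth, such that
\begin{equation}\label{eq:kill}
PT_e(f\circ h_k)=0\qquad\text{for all $e$, all $k$ and all smooth $f$.}
\end{equation}
The expressions $T_e(f\circ h_1)$ are sums of terms $A\cdot(\partial^\alpha f)\circ h_1$. There are at most $N_1$ coefficients $A$ in total, and they do not depend on $f$. An operator $X_1+a$ acts on such terms by acting on $A$ alone.

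Treat the coefficients in turn. If the current one vanishes identically, skip it. Otherwise restrict to the open set where it is nonzero and apply $X_1-(X_1A)/A$. This removes that coefficient and replaces the others by their images. After at most $N_1$ factors we have an operator $P_1$ satisfying \eqref{eq:kill} for $k=1$.

The expressions $P_1T_e(f\circ h_2)$ have the same form with $h_2$ and $|\alpha|\le N_1+1$, so they have at most $N_2$ coefficients. Remove these in the same way with $X_2$, composing on the left. This proves \eqref{eq:kill}.

Choose a free point in the final open set, and translate so that it is $0$ and $h(0)=0$. Since $X_k\ell=1$ for every factor,
\begin{equation}\label{eq:fact}
(P\ell^N)(0)=N!.
\end{equation}

\paragraph{Step 3 (Perturbing the prior).}
Any assignment of real values to an algebraically independent set of reals extends to a derivation $\dd:\R\to\R$ \citep[Chapter VIII, \S5]{lang}. For $1\le|\alpha|\le M$ and all levels $l$, prescribe
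\[
\dd\bigl(\partial^\alpha q_{j,l}(0)\bigr)=(\partial^\alpha\ell^N)(0),\qquad
\dd\bigl(\partial^\alpha q_{j',l}(0)\bigr)=0\quad(j'\ne j).
\]
For a formal power series $F$ at $0$, let $F^\dd$ be obtained by applying $\dd$ to each coefficient. This is a derivation of the ring of formal series. It commutes with partial derivatives and satisfies $(F\circ h)^\dd=F^\dd\circ h+(\nabla F\circ h)\cdot h^\dd$.

We apply it to the Taylor series of \eqref{eq:cov}. Put $\xi=\J_h^{-1}h^\dd$ and $\Lambda=\log|\det\J_h|$. Up to an additive constant, Jacobi's formula gives
\[
\Lambda^\dd=\operatorname{tr}\bigl(\J_h^{-1}\J_{h^\dd}\bigr)=\xi\cdot\nabla\Lambda+\dv\xi .
\]
The first two terms on the right of \eqref{eq:cov} contribute $\sum_k\hat q_{k,e}^{\,\dd}\circ h_k+\xi\cdot\nabla(\log p_e-\Lambda)$. The left side becomes $\ell^N$, up to a constant and terms of degree above $M$. Absorbing the constants, we obtain formal series $f_{k,e}$ with
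\[
\ell^N=f_{1,e}\circ h_1+f_{2,e}\circ h_2+\xi\cdot\nabla\log p_e+\dv\xi+O(|\z|^{M+1})\qquad(e\in\E).
\]
Truncating $f_{k,e}$ and $\xi$ after degree $M+1$ makes this an identity between smooth functions. Apply $PT$, which has order at most $M$, and evaluate at $0$. By Step~1 and \eqref{eq:kill}, the right side gives $0$. By Step~1 and \eqref{eq:fact}, the left side gives $N!$. This is a contradiction.
\end{proof}

We now remove the injectivity assumption. Let $R$ be the complement of $S^*$, and let $n_R=\dim\z_R$. Suppose that $h(\z)=(u,w)$ for a diffeomorphism $h$ of $\R^n$, with $u$ and $w$ independent in each environment. Then $r=\hat\gamma_1(u)+\hat\gamma_2(w)$ for smooth $V$-valued maps. Modulo $V_{S^*}$ we write this as
\begin{equation}\label{eq:FG}
\bar r(\z_R)=F(u)+G(w).
\end{equation}

\begin{lemma}\label{lem:global}
Suppose that the prior is free and that $\rank\J_F(u)+\rank\J_G(w)\le n_R$ everywhere. Then each $\z_j$ with $j\in R$ is a function of $u$ alone or of $w$ alone.
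\end{lemma}
\begin{proof}
Write $\z_R=Z(u,w)$. The map $Z$ is a submersion with connected fibres. By Lemma~\ref{lem:rank}(ii), $\bar r$ is an immersion on an open dense set $O\subseteq\R^{n_R}$. Over $O$, the matrix $[\J_F\ \J_G]=\J_{\bar r}\J_Z$ has rank $n_R$. The rank hypothesis then forces the images of $\J_F$ and $\J_G$ to meet only in $0$, so
\begin{equation}\label{eq:ker}
\ker\J_Z=\ker\J_F\times\ker\J_G\qquad\text{on }Z^{-1}(O).
\end{equation}

Let $Z(u,w)\in O$. By \eqref{eq:ker}, the fibre of $Z$ through $(u,w)$ lies in $\{F=F(u)\}\times\{G=G(w)\}$. It is closed and connected. It is also open in this product, because $\bar r\circ Z$ is constant there and $\bar r$ is injective near $Z(u,w)$. Hence the fibre equals $C(u)\times C'(w)$, where $C(u)$ and $C'(w)$ are the connected components of $u$ and $w$ in the two level sets.

Fix $(u_0,w_0)\in Z^{-1}(O)$. Take small affine discs $D\ni u_0$ and $D'\ni w_0$, complementary to $\ker\J_F(u_0)$ and $\ker\J_G(w_0)$. Then $Z$ maps $D\times D'$ diffeomorphically onto an open subset of $O$. For relatively open sets $B\subseteq D$ and $B'\subseteq D'$,
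\[
Z^{-1}\bigl(Z(B\times B')\bigr)=\Bigl(\bigcup_{u\in B}C(u)\Bigr)\times\Bigl(\bigcup_{w\in B'}C'(w)\Bigr).
\]
This is an open product set. In each environment its probability is a function of $B$ times a function of $B'$. So in the chart $D\times D'$ the smooth positive density of $\z_R$ factorizes.

The marginal prior of $\z_R$ is free, and its ratio map is an immersion on $O$. By Lemma~\ref{lem:local}, the derivative of $\z_j$ at $(u_0,w_0)$ vanishes along $D$ or along $D'$. With \eqref{eq:ker}, this gives $\partial\z_j/\partial u=0$ or $\partial\z_j/\partial w=0$ at that point. Lemma~\ref{lem:patch}(i) completes the proof.
\end{proof}

\subsection{Unique factorization for generic priors}
The next lemma supplies the rank bound when the dimensions are unknown. Let $\mu_j$ be the law of $\gamma_j(\z_j)$ in environment $e_0$. Let $\mu_I$ be the convolution of the $\mu_j$ with $j\in I$, and let $\mu$ be the convolution of all of them.

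\begin{lemma}\label{lem:factor}
For generic priors, if $\mu=\rho*\rho'$ for probability measures $\rho,\rho'$ on $V$, then $\rho$ and $\rho'$ are translates of $\mu_I$ and $\mu_{I^c}$ for some set $I$ of blocks.
\end{lemma}
\begin{proof}
We show that an approximate version of the property is open, exhibit measures that have it exactly, and approach these by priors.

\paragraph{Step 1 (Openness).}
Let $d(\rho,\nu)$ be the infimum of the L\'evy--Prokhorov distances between translates of $\rho$ and $\nu$. It vanishes only if $\rho$ is a translate of $\nu$, since by tightness a minimizing sequence of translations is then bounded. Let $\mathcal U_k$ be the set of tuples $(\mu_1,\dots,\mu_m)$ of probability measures for which every factorization $\mu=\rho*\rho'$ satisfies
\[
\min_I\,\bigl[d(\rho,\mu_I)+d(\rho',\mu_{I^c})\bigr]<1/k .
\]
We use shift compactness: if $\rho_s*\rho_s'$ converges weakly, then after opposite translations both sequences are tight \citep[Chapter III, Theorem 2.2]{partha}. Passing to subsequences shows that the complement of $\mathcal U_k$ is weakly closed. By Scheff\'e's lemma, the $\mu_j$ depend continuously on the prior. So the priors whose tuple lies in $\mathcal U_k$ form an open set, and it remains to show that this set is dense.

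\paragraph{Step 2 (Separated measures).}
Suppose that each $\mu_j$ is the sum of an atom at $0$ of mass $\varepsilon_j\in(0,1)$ and a compactly supported measure $\nu_j$. Suppose also that a linear form $\omega$ satisfies $|\omega-3^j|\le1/(10m)$ on the support of $\nu_j$. We claim that the tuple lies in every $\mathcal U_k$.

The measure $\mu$ is supported on the disjoint slabs $H_I=\{|\omega-\sum_{j\in I}3^j|\le1/10\}$. It charges each of them, and its support meets $H_\emptyset$ only at $0$. Let $\mu=\rho*\rho'$. The supports are compact and add, so after opposite translations both contain $0$. Both then lie in the support of $\mu$.

Suppose $\rho$ charges $H_I$ and $\rho'$ charges $H_{I'}$. Then $\sum_{j\in I}3^j+\sum_{j\in I'}3^j$ is within $3/10$ of a sum of distinct powers of $3$, so it equals that sum, and $I\cap I'=\emptyset$. Let $A$ be the union of the sets $I$ whose slabs $\rho$ charges, and define $A'$ likewise from $\rho'$. These sets are disjoint. They cover all blocks, because $\mu$ charges the slab of the full set.

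Restrict $\mu=\rho*\rho'$ to $\bigcup_{I\subseteq A}H_I$. The left side becomes $(\prod_{j\in A'}\varepsilon_j)\mu_A$ and the right side becomes $\rho'(\{0\})\rho$. Hence $\rho=\mu_A$, and symmetrically $\rho'=\mu_{A'}$.

\paragraph{Step 3 (Density).}
Take any prior, with densities $p_{j,l}=e^{q_{j,l}}$, and large closed balls $B_j\subset\R^{d_j}$. Let $\mathbf 1_j\in V_j$ be the indicator of $\{e:\pi_j(e)\ne\pi_j(e_0)\}$. Let $\omega$ be a positive multiple of the sum of coordinates, small enough that $|\omega\circ\gamma_j|\le1/(10m)$ on each $B_j$. Choose $a_j>0$ with $\omega(a_j\mathbf 1_j)=3^j$.

Keep the density at level $l_0=\pi_j(e_0)$. Replace every other $p_{j,l}$ by the normalization of
\[
\theta_j\,p_{j,l}+(1-\theta_j)\,e^{-a_j}p_{j,l_0},
\]
where $0\le\theta_j\le1$ is a smooth cutoff equal to $1$ on $B_j$. As the balls grow, the normalizing constants tend to $1$ uniformly in $\theta_j$ and $a_j$. The new prior is thus as close as we wish to the old one.

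Now fix the balls and let $\theta_j$ decrease to the indicator of $B_j$. Up to translation, the new $\mu_j$ converges weakly to the law of the variable that equals $\gamma_j+a_j\mathbf 1_j$ on $B_j$ and $0$ elsewhere. These limits have the form in Step~2. Since $\mathcal U_k$ is open and invariant under translating each $\mu_j$, the new tuple eventually lies in it.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Steps 1 and 2 prove (i) and (ii), and Steps 3 and 4 prove (iii). As above, $R$ is the complement of $S^*$.

\paragraph{Step 1 (Known dimensions).}
For an estimated block $k$, let $u=\hz_k$ and let $w$ collect the other blocks. In \eqref{eq:FG}, $F$ and $G$ depend on disjoint parts of $\hz_R$, so their ranks sum to at most $n_R$. By Lemma~\ref{lem:global}, each $\z_j$ with $j\in R$ depends either only on $\hz_k$ or not on it at all. Letting $k$ vary, $\z_j$ is a function of one block $\hz_{\sigma(j)}$. By Lemmas~\ref{lem:rank}(ii) and~\ref{lem:marg}, $\z_R$ and $\hz_R$ are related by a diffeomorphism. So $\sigma$ maps $R$ onto $R$ and is a permutation.

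We have $d_j\le d_{\sigma(j)}$, and summing over $R$ gives equality. Lemma~\ref{lem:patch}(ii) provides the diffeomorphisms. For a free prior, different levels of $\pi_j$ give $\z_j$ different laws. Hence the partition induced by $\pi_{\sigma(j)}$ refines that of $\pi_j$. Summing the numbers of levels over $R$ shows that the partitions coincide.

\paragraph{Step 2 (Unknown dimensions).}
Take a free prior that satisfies Lemma~\ref{lem:factor}. Let $u$ be one group and $w$ the rest. In environment $e_0$, the laws of $\hat\gamma_1(u)$ and $\hat\gamma_2(w)$ have convolution $\mu$, so they are translates of some $\mu_I$ and $\mu_{I^c}$. The law of $F(u)$ is therefore carried by a smooth image of $\R^s$, where $s=\sum_{j\in I\cap R}d_j$.

It follows that $\rank\J_F\le s$ everywhere. Otherwise some linear projection of $F$ to $\R^{s+1}$ would be a submersion on an open set. Its law would then have an absolutely continuous part, although it is carried by a null set. Likewise $\rank\J_G\le n_R-s$. Applying Lemma~\ref{lem:global} to each group proves (ii).

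\paragraph{Step 3 (An open condition for non-identifiability).}
Let $j\in S^*$. The assertion for $\delta^*\ge2$ follows from Lemmas~\ref{lem:rank} and~\ref{lem:twist}, because the rank at a regular point is maximal and hence locally constant.

In general, take a regular point of any one prior. By Lemma~\ref{lem:rank}(iii), some column of $\J_r$ in block $j$ lies in a minimal dependent set of columns. Number these columns $1,\dots,c$, with column $1$ in block $j$. No column is zero, so $c\ge2$. Let $W_i$ be the space $V_{j'}$ of the block $j'$ containing coordinate $i$. By \eqref{eq:rado}, some $I\subseteq\{1,\dots,c\}$ has $\dim\sum_{i\in I}W_i<|I|$, and minimality forces $I$ to be the whole set. So the columns span $W=W_1+\dots+W_c$, which has dimension $c-1$. Rescale them to vectors $v_i\in W_i$ whose only linear relation is $\sum_iv_i=0$.

Fix a linear projection $\Pi:V\to W$. For an arbitrary prior, define
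\[
\Phi(\z)=(\Pi r(\z),z_{c+1},\dots,z_n)\in W\times\R^{n-c}\cong\R^{n-1}.
\]
Let $Y$ be the vector of signed maximal minors of $\J_\Phi$. It satisfies $\J_\Phi Y=0$ and $\dv Y=0$. Only its first $c$ coordinates can be nonzero, so $\J_rY\in W$, and hence $\J_rY=\Pi\J_rY=0$.

Suppose that some open cube $Q$ and point $\z^*\in Q$ satisfy
\begin{equation}\label{eq:open}
\Phi(\z^*)\notin\Phi(\partial Q),\qquad Y_1(\z^*)\ne0 .
\end{equation}
Choose a smooth $\chi$ that equals $1$ at $\Phi(\z^*)$ and vanishes near $\Phi(\partial Q)$. The field $\xi=\chi(\Phi)Y/p_{e_0}$ on $Q$, extended by zero, is smooth and satisfies \eqref{eq:field}. Its flow gives the required $h$. The priors admitting such $Q$ and $\z^*$ form an open set.

\paragraph{Step 4 (Density of the condition).}
Let $Q$ be the cube of half-width $2$ centred at a point $\mathbf o$, and write $s=\z-\mathbf o$. Each $v_i$ is a function of the factor of its block. We can therefore modify the log-densities near the projections of $\overline Q$ so that, on $\overline Q$,
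\[
r(\z)=s_1^2v_1-s_2^2v_2+\sum_{i=3}^cs_iv_i+\text{constant}.
\]
The additive constants are at our disposal, so cutoffs achieve this while adding arbitrarily little mass. As all coordinates of $\mathbf o$ tend to infinity, the renormalized prior converges to the original one.

Take $\z^*$ with $s_2=1$ and all other $s_i=0$. Within $\overline Q$, its fibre under $\Phi$ is given by
\[
s_1^2=1-s_2^2=s_3=\dots=s_c,\qquad s_{c+1}=\dots=s_n=0 .
\]
This closed curve does not meet $\partial Q$. At $\z^*$, the first $c$ columns of $\J_r$ are $0,-2v_2,v_3,\dots,v_c$. So $\ker\J_\Phi$ is the first coordinate axis, and $Y_1(\z^*)\ne0$. Thus \eqref{eq:open} holds.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:block}}
\begin{proof}
Apply Theorem~\ref{thm:general} to $\z_x$, $\z_t$ and the $n_{tx}$ scalar interaction blocks. Their spaces are $V_x$, $V_t$ and $V$, of dimensions $|\X|-1$, $|\T|-1$ and $|\E|-1$. Connectedness gives $V_x\cap V_t=0$. It also implies that some context receives two treatments and some treatment is given in two contexts. The three partitions of $\E$ are therefore distinct.

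Put $a=n_x-|\X|+1$ and $b=n_t-|\T|+1$. On $\emptyset$, $\{x\}$, $\{t\}$ and $\{x,t\}$, the function $\delta$ takes the values $0$, $a$, $b$ and $a+b$. Among sets that contain an interaction block, the full set is the unique maximizer, with value
\[
a+b+n_{tx}-\beta=a_++b_++n_{tx}-\kappa .
\]
Consequently
\begin{equation}\label{eq:delta}
\delta^*=a_++b_++(n_{tx}-\kappa)_+ .
\end{equation}
If $n_{tx}>\kappa$, then $S^*$ contains every block. If $n_{tx}\le\kappa$, then $S^*$ contains no interaction block, contains $x$ exactly when $a>0$, and contains $t$ exactly when $b>0$. Parts (i) and (iii) of Theorem~\ref{thm:general} now give both theorems for known dimensions.

For unknown dimensions, part (ii) makes each $z_{tx,i}$ a function of one estimated block. This block is not $\hz_x$, since two environments with the same context give $z_{tx,i}$ different laws. Similarly it is not $\hz_t$. So it is a coordinate of $\hz_{tx}$, and Lemma~\ref{lem:patch}(ii) applies. Different true coordinates use different estimated ones, whence $\hat n_{tx}\ge n_{tx}$.
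\end{proof}

Splitting $\z_x$ and $\z_t$ into scalar blocks leaves the coordinates in $S^*$ unchanged. The same thresholds therefore hold under the full conditional independence assumed by \citet{mao}.

\subsection{Proof of Theorems~\ref{thm:rank} and~\ref{thm:gauss}}
Consider a model whose true coordinates are all independent in each environment. Identify $V^*$ with $\{\lambda\in\R^\E:\sum_e\lambda_e=0\}$. At a given point, let $K\subseteq V^*$ be the annihilator of the image of $\J_r$, and let $c_i(\lambda)=\lambda\cdot\partial_i^2r$. For the marginal model of $\z_{tx}$, these are the objects in condition (b).

\begin{lemma}\label{lem:hess}
Suppose that, on a dense set, $c_i$ and $c_{i'}$ are linearly independent on $K$ for every $i'\ne i$. Then in every equivalent model $z_i$ is a function of one estimated block.
\end{lemma}
\begin{proof}
We may assume there are at least two coordinates. Fix a point of the dense set and let $A=\partial\z/\partial\hz$. For $\lambda\in K$, this is a critical point of $\lambda\cdot r$. The Hessian of this function is $H_\lambda=\operatorname{diag}(c_{i'}(\lambda))_{i'}$ in the true coordinates, and hence $A^\top H_\lambda A$ in the estimated ones. The latter matrix is block diagonal.

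Avoiding finitely many hyperplanes of $K$, choose $\lambda$ with $H_\lambda$ invertible. Then choose $\lambda'$ in the same way so that $c_i(\lambda')/c_i(\lambda)$ differs from all the other ratios. The matrix $A^{-1}H_\lambda^{-1}H_{\lambda'}A$ is block diagonal, and row $i$ of $A$ is a left eigenvector for a simple eigenvalue. So this row is supported in one block. Apply Lemma~\ref{lem:patch}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
A function on $\E$ has the form $f_1(t)+f_2(x)$ exactly when all its alternating cycle sums vanish, as one sees by solving for $f_1,f_2$ along a spanning tree. Thus (a) says that the interaction columns of $\J_r$ are independent modulo $V_x+V_t$.

(i) Sufficiency is Lemma~\ref{lem:marg} with $S=\{x,t\}$. Conversely, suppose (a) fails on a nonempty open set $U$. Let $\z_x\in\R^{\X}$ be normal with identity covariance and mean equal to the unit vector indexed by $x$. Define $\z_t\in\R^{\T}$ likewise. Then $\gamma_x$ and $\gamma_t$ are linear, map onto $V_x$ and $V_t$, and have one-dimensional kernels. Wherever $\z_{tx}\in U$, the kernel of $\J_r$ thus has dimension at least two and contains a vector with a nonzero interaction coordinate. Apply Lemma~\ref{lem:twist} at a point where the rank is maximal over this open set.

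(ii) By Lemma~\ref{lem:marg}, the marginal models of $\z_{tx}$ and $\hz_{tx}$ are equivalent. Apply Lemmas~\ref{lem:hess} and~\ref{lem:patch}(ii) to them.

(iii) Under the earlier hypothesis, the map $\lambda\mapsto\sum_e\lambda_e(q_i',q_i'')_i$ sends the span of the signed cycles onto $\R^{2n_{tx}}$. This gives (a), and it makes all the $c_i$ jointly independent on $K$.

Finally, let $\beta\ge n_{tx}$. We have $\dim V/(V_x+V_t)=\beta$ and $\dim V\ge\beta+2$. For almost every Gaussian prior, \eqref{eq:rado} therefore gives (a) at all rational points. It also shows that the $n_{tx}$ interaction columns, together with any two of the interaction vectors $\partial_i^2r$, are independent. This is (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
In both negative cases, $S^*$ contains all blocks and \eqref{eq:delta} gives $\delta^*\ge2$. So Theorem~\ref{thm:general}(iii) applies.

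Now let $n_{tx}\le\kappa$. Let $S\subseteq\{x,t\}$ contain $x$ exactly when $a\ge0$, and $t$ exactly when $b\ge0$. Then $\delta(S)=\delta^*$. By Lemmas~\ref{lem:rank}(ii) and~\ref{lem:marg}, we may pass to the marginal model of the remaining blocks. Its dimension $n'$ satisfies
\[
\dim V-n'=\kappa-n_{tx}+\dim V_S\ge2
\]
in both positive cases.

Fix an interaction coordinate $i$ and another remaining coordinate $i'$. Consider the $n'$ columns of the marginal Jacobian together with $\partial_i^2r$ and $\partial_{i'}^2r$. We check that the maximum in \eqref{eq:rado} is zero. A subfamily that includes an interaction vector has all of $V$ available, and has at most $n'+2\le\dim V$ members. If $x\notin S$, at most $n_x+1\le\dim V_x$ vectors come from $\z_x$, and similarly for $t$. Since $V_x\cap V_t=0$, this covers the other subfamilies.

For almost every Gaussian prior, these $n'+2$ vectors are thus independent at all rational points. Equivalently, $c_i$ and $c_{i'}$ are independent on $K$. By Lemma~\ref{lem:hess}, $z_{tx,i}$ is a function of one estimated block. Its law differs between any two environments, so this block is neither $\hz_x$ nor $\hz_t$. Lemma~\ref{lem:patch}(ii) completes the proof.
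\end{proof}

\end{document}
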